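# Limit laws of the random VC entropy when the entropy per element lies strictly between 0 and 1

Claude

*Autonomous unpublished manuscript*

## Preliminary

Fix a probability space $(X,P)$, a nonempty system $S$ of measurable subsets of $X$, and independent points $x_1,x_2,\dots$ with law $P$. Write $X_l=(x_1,\dots,x_l)$, and let $l_1(X_l,B)$ be the number of these points in a set $B$.

As in [2], a sequence $y\in\{0,1\}^l$ is *permitted* on $X_l$ if some $A\in S$ contains $x_i$ exactly when $y_i=1$. Let $\Delta^S(X_l)$ be the number of permitted sequences. We assume that for every $l$ and $y$ the samples on which $y$ is permitted form a measurable set, as they do for countable $S$. With $\log$ to base 2, put
$$Z_l=\log\Delta^S(X_l),\qquad H(l)=EZ_l,\qquad \xi_l=\frac{Z_l-H(l)}{\sqrt l}.$$

Vapnik and Chervonenkis [1] proved that $H(l)/l$ has a limit $c$, which we call the entropy per element, and that $Z_l/l\to c$ in probability. Chervonenkis [2] found what $c$ measures. There is a set $T$ with $P(T)=c$ such that, almost surely, every binary sequence is permitted on the part of $X_l$ lying in $T$. We call any such set a *Chervonenkis set*. He observed that there may be several; uniqueness will always mean uniqueness up to null sets. A related result, without the exact value of the measure, is due to Talagrand [3].

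Beyond the first order, the general results known to us are upper bounds. The bounded differences inequality [5] gives
$$\operatorname{Var}\xi_l\le 1/4,\qquad Ee^{\lambda\xi_l}\le e^{\lambda^2/8}.\tag{1}$$
Boucheron, Lugosi and Massart [4,5] proved $\operatorname{Var}Z_l\le H(l)$, together with tails of Poisson type. See [6] for a later tail bound. None of these results identifies a limit law.

We ask whether $T$ also governs the fluctuations. Does $Z_l$ fluctuate like the binomial variable $l_1(X_l,T)$, and if not, what can it do instead?

Throughout, $0<c<1$. In the two extreme cases $\xi_l\to0$.

## Main Assertions

Let $\zeta$ be a standard normal variable, and define $\sigma,s>0$ by
$$\sigma^2=c(1-c),\qquad s^2=\max_{0\le p\le c}p(1-p).$$
Thus $s=\sigma$ for $c\le1/2$, and $s=1/2$ for $c\ge1/2$. Let $\mathcal G(a)$ be the set of nondecreasing $a$-Lipschitz functions $g:\mathbb R\to\mathbb R$ with $Eg(\zeta)=0$. It is compact for locally uniform convergence.

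The first theorem determines all possible limit laws.

**Theorem 1.** *Every subsequential limit law of $\xi_l$ is the law of $g(\zeta)$ for some $g\in\mathcal G(s)$. Conversely, for each $c\in(0,1)$ there is a single countable system, with entropy per element $c$ and a unique Chervonenkis set, for which all these laws are subsequential limits.*

The second gives the exact worst case of the almost sure fluctuations. In particular, the law of the iterated logarithm can fail.

**Theorem 2.** *With probability 1,*
$$\limsup_{l\to\infty}\frac{|Z_l-H(l)|}{\sqrt{l\ln l}}\le\frac{\sqrt c}{2}.$$
*For each $c\in(0,1)$, equality holds with probability 1 for some countable system with entropy per element $c$ and a unique Chervonenkis set.*

The bounds (1) and [4] give $\min(c,1/4)$ both for $\limsup\operatorname{Var}\xi_l$ and for the square of the constant in Theorem 2. The optimal values are therefore $s^2$ and $c/4$, and they differ from each other.

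The variety of laws in Theorem 1 arises at rare sample sizes. At most sizes a unique $T$ does govern the fluctuations.

**Theorem 3.** *Suppose that the Chervonenkis set $T$ is unique. Along any sequence of sizes $l\to\infty$,*
$$\operatorname{Var}\bigl(Z_l-l_1(X_l,T)\bigr)=o(l)\quad\text{if and only if}\quad H(l)-H(l-1)\to c.$$
*These conditions hold along a set of sizes of natural density 1. They imply that $\xi_l$ converges in law to $N(0,c(1-c))$.*

Uniqueness holds, for example, when the equal branching set $EB(S)$ of [2] has its smallest possible measure $c$. Indeed, by Fubini's theorem $EB(S)$ contains almost all of every Chervonenkis set.

Without uniqueness the limit need not be normal. Let $T_1,T_2$ be disjoint intervals of length $c$ in $[0,1]$, and let $S$ consist of the Borel sets contained in one of them. Then $Z_l=\max_j l_1(X_l,T_j)+O(1)$.

**Theorem 4.** *For every system with $0<c<1$ there is a set $L$ of natural density 1 with the following property. Every subsequential limit law of $\xi_l$ along $L$ is the law of $g(\zeta)$, where $g\in\mathcal G(\sigma)$ is convex and $g(z)/z\to\sigma$ as $z\to+\infty$. In particular, along $L$,*
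$$0<\liminf \frac{\operatorname{Var}Z_l}{l}\le\limsup\frac{\operatorname{Var}Z_l}{l}\le c(1-c).$$

## Some additional definitions

For a fixed sample, let $Y$ be uniform on the permitted sequences, as in [2]. We write $E_Y$ and $\bar H$ for expectation and Shannon entropy with the sample fixed. The binary entropy function is $h$.

Delete $x_i$ from the sample. Let $\beta_i$ be the fraction of permitted sequences on the remaining points that admit both labels at $x_i$. This is a finite-sample counterpart of equal branching. The deletion lowers $Z_l$ by
$$D_i=\log(1+\beta_i).$$
Also,
$$b_i:=\bar H(Y_i\mid Y_j,\ j\ne i)=\frac{2\beta_i}{1+\beta_i}.$$
Since $D_i=-\log(1-b_i/2)$ is strictly convex in $b_i$,
$$0\le D_i\le b_i\le\sqrt{\beta_i}\le1,\qquad D_i<b_i\ \text{ when } 0<\beta_i<1.\tag{2}$$
As in [4], the chain rule gives, for every set $J$ of indices,
$$\sum_{i\in J}b_i\le\bar H(Y_J)\le\log\Delta^S(x_i:i\in J).\tag{3}$$
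In particular,
$$d_l:=H(l)-H(l-1)=ED_l\le Eb_l\le H(l)/l.\tag{4}$$

A *cube* is a measurable set $T$ together with a measurable map $\varphi:X\setminus T\to\{0,1\}$ having the following property: for every $l$, almost surely, all $y$ with $y_i=\varphi(x_i)$ for $x_i\notin T$ are permitted. Then $Z_l\ge l_1(X_l,T)$, so $P(T)\le c$. If $P(T)=c$, then $T$ is a Chervonenkis set. We say that $y$ *disagrees* with the cube at $i$ if $x_i\notin T$ and $y_i\ne\varphi(x_i)$.

An event holds *with overwhelming probability* if, for some $\kappa>0$ and all large $l$, it fails with probability at most $e^{-\kappa l}$.

We shall use the following known facts.

**(A)** [5, Theorems 3.1 and 6.6]. Let $W$ be a bounded function of independent variables, and let $W_i$ be a bounded function of all but the $i$-th. Then $\operatorname{Var}W\le\sum_iE(W-W_i)^2$. Moreover, with $\omega(t)=e^t-t-1$ and any real $\lambda$,
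$$\lambda EWe^{\lambda W}-Ee^{\lambda W}\ln Ee^{\lambda W}\le\sum_iE\,e^{\lambda W}\omega\bigl(-\lambda(W-W_i)\bigr).$$

**(B)** [7]. Let $U=\sum U_i$ be a sum of independent centred variables with $EU^2=1$. Then $|Ef(U)-Ef(\zeta)|\le\sum E|U_i|^3$ for every 1-Lipschitz $f$.

**(C)** (Ehrhard [8]; see [9, Lemma 2.2]). A convex $a$-Lipschitz function of a standard Gaussian vector has the law of $g(\zeta)$, where $g$ is convex, nondecreasing and $a$-Lipschitz.

## Copying construction

We build a system whose entropy copies prescribed counts at prescribed sample sizes. Take $X=[0,1]$ with Lebesgue measure, and $T=[0,c]$. For $k\ge k_0$, where $k_0$ is large, put
$$l_k=\lceil k^2\ln^8k\rceil,\qquad c_k=c+\frac1{\ln k},\qquad \delta_k=(c_k-c_{k+1})l_k,\qquad r_k=\sqrt{l_k}\,\ln k.$$
Then $\delta_k\sim\sqrt{l_k}\ln^2k$, so $r_k=o(\delta_k)$.

Given a set $B$ of positive measure and an integer $r\ge0$, split $B$ into $2^r$ pieces $B_v$ of equal measure, indexed by $v\in\mathbb F_2^r$. Let $\mathcal C(B,r)$ consist of the $2^r$ sets $\bigcup\{B_v:\langle a,v\rangle=1\}$, where $a\in\mathbb F_2^r$.

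Choose any sets $B_k\subseteq T$ of positive measure, and any nondecreasing 1-Lipschitz functions $\gamma_k$ with $\gamma_k(0)=0$. Define
$$\Gamma_k(n)=\bigl\lfloor c_kl_k-\delta_k/2+\gamma_k\bigl(n-l_kP(B_k)\bigr)\bigr\rfloor .$$
For each integer $n\ge0$ with $|n-l_kP(B_k)|\le r_k$ we have $\Gamma_k(n)>n$, and we put
$$S_{k,n}=\bigl\{A\cup A':\ A\in\mathcal C(B_k,n),\ A'\in\mathcal C\bigl([0,c_k]\setminus B_k,\ \Gamma_k(n)-n\bigr)\bigr\}.$$
Let $S$ consist of all these systems, together with the finite unions of rational intervals contained in $T$.

Write $n_k=l_1(X_{l_k},B_k)$ and $\eta_k=\gamma_k(n_k-En_k)$. Lemma 1 will show that $S$ has entropy per element $c$, that $T$ is its only Chervonenkis set, and that almost surely
$$Z_{l_k}-H(l_k)=\eta_k-E\eta_k+o(\sqrt{l_k}).\tag{5}$$
Granting this, we obtain both examples.

*The example for Theorem 1.* Choose a sequence $g_k\in\mathcal G(s)$ having every member of $\mathcal G(s)$ as a limit point. Take
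$$B_k=[0,\min(c,1/2)],\qquad \gamma_k(t)=\sqrt{l_k}\,\Bigl(g_k\bigl(t/(s\sqrt{l_k})\bigr)-g_k(0)\Bigr).$$
Then $\xi_{l_k}=g_k(U_k)-Eg_k(U_k)+o(1)$, where $U_k$ is the standardized binomial variable $n_k$. Along a subsequence on which $g_k\to g$, this converges in law to $g(\zeta)$.

*The example for Theorem 2.* Let $B_k$ consist of the $x\in T$ for which the $k$-th binary digit of $x/c$ is 1, and let $\gamma_k(t)=t$. Condition on which of the $x_i$ lie in $T$. The $n_k$ are then independent binomial variables with parameters $(m_k,1/2)$, where $m_k=cl_k+O(\sqrt{l_k\ln\ln l_k})$ almost surely. For $0<a<1$, the event
$$n_k-m_k/2>\tfrac12\sqrt{2a\,m_k\ln k}$$
has conditional probability $k^{-a+o(1)}$. By the Borel–Cantelli lemma it occurs infinitely often. Since $\ln l_k\sim2\ln k$, formula (5) shows that the upper limit in Theorem 2 is at least $\sqrt c/2$.

## The proof

**Lemma 1.** *The system just constructed has entropy per element $c$, has $T$ as its only Chervonenkis set, and satisfies (5).*

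The rational intervals realize all labellings of almost every sample from $T$. For each $k$, all but finitely many members of $S$ lie in $[0,c_k]$. So on any sample
$$\Delta^S(X_l)\le C_k+2^{l_1(X_l,[0,c_k])},$$
with a constant $C_k$. Hence the entropy per element is $c$. Applied to the points in any Chervonenkis set $T'$, the same bound gives $P(T')\le P(T'\cap[0,c_k])$ for all $k$. Thus $T'=T$ up to a null set.

On $n$ independent uniform points of $B$, the logarithm of the number of sequences permitted by $\mathcal C(B,r)$ is the rank of a uniform $n\times r$ matrix over $\mathbb F_2$. The kernel on the shorter side has expected size at most 2. So the rank is at least $\min(n,r)-2\log k$, except with probability at most $2k^{-2}$.

By Hoeffding's inequality, with probability $1-O(k^{-2})$ the numbers of points of $X_{l_k}$ in $B_k$, in $[0,c_k]\setminus B_k$ and in $[0,c_{k+1}]$ are all within $r_k$ of their means. Suppose this happens.

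Then $S_{k,n_k}$ is defined, and at least $\Gamma_k(n_k)-n_k$ points lie in $[0,c_k]\setminus B_k$. Apply the rank estimate conditionally on which points fall in each of the two parts. It gives $Z_{l_k}\ge\Gamma_k(n_k)-4\log k$, except with probability $O(k^{-2})$.

For the upper bound, split $S$ into three groups.

- Each $S_{k,n}$ permits at most $2^{\min(n,n_k)+\Gamma_k(n)-n}$ sequences. This is at most $2^{\Gamma_k(n_k)}$, because the increments of $\Gamma_k$ are 0 or 1.
- The later systems and the unions of rational intervals lie in $[0,c_{k+1}]$. Together they permit at most $2^{c_kl_k-\delta_k+r_k}\le2^{\Gamma_k(n_k)}$ sequences.
- For $j<k$, each $S_{j,n}$ has at most $2^{c_jl_j}$ members. Since $l_{j+1}/l_j\ge1+1/j$ and $c_j/c_{j+2}=1+o(1/j)$, we have $c_jl_j\le c_{j+2}l_{j+1}$. Hence $c_jl_j\le c_{k+1}l_k\le\Gamma_k(n_k)$.

The first and third groups contain $O(kr_k)$ systems. Therefore $|Z_{l_k}-\Gamma_k(n_k)|=O(\ln k)$ with probability $1-O(k^{-2})$. This difference is always $O(l_k)$, so its expectation is $O(\ln^8k)=o(\sqrt{l_k})$. The Borel–Cantelli lemma now gives (5), which proves Lemma 1.

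From here on $S$ is an arbitrary system with $0<c<1$.

**Lemma 2.** *Every subsequential limit law $\mu$ of $\xi_l$ is the law of $g(\zeta)$ for some $g\in\mathcal G(s)$.*

We adapt the semigroup proof of Gaussian isoperimetry by Bakry and Ledoux [10]; for martingale versions see [11]. The constant $s$ will come from (3).

Let $\Phi$ be the normal distribution function and $I=\Phi'\circ\Phi^{-1}$, so that $I''=-1/I$. Let $\psi$ be a nondecreasing $C^2$ function with bounded derivatives and values in a compact part of $(0,1)$. Implied constants may depend on $\psi$.

Put $M_k=E[\psi(\xi_l)\mid X_k]$ and $V_k=\operatorname{Var}(M_k\mid X_{k-1})$. The increments of $M_k$ are $O(l^{-1/2})$, so Taylor's formula gives
$$I(E\psi(\xi_l))-EI(\psi(\xi_l))=\frac12\sum_{k=1}^lE\frac{V_k}{I(M_{k-1})}+O(l^{-1/2}).\tag{6}$$

Fix $k$ and write $E'$ for expectation given $X_{k-1}$. Put $j=l-k+1$, $M=M_{k-1}$, $V=V_k$, and $M_k-M=f(x_k)$. We bound $V$ in two ways.

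First, if $V>0$, let $U=\sum_{i=k}^lf(x_i)/\sqrt{jV}$ and $t=-\Phi^{-1}(M)$. Since $\xi_l$ is symmetric in the sample, $E'[\psi(\xi_l)f(x_i)]=V$ for each $i\ge k$. Using $0\le\psi\le1$, (B), and the identity $tM+E(\zeta-t)_+=I(M)$, we get
$$\sqrt{jV}=E'[\psi(\xi_l)U]\le tM+E'(U-t)_+\le I(M)+O\bigl((ljV)^{-1/2}\bigr).$$
Consequently, also when $V=0$,
$$V/I(M)\le\sqrt{V/j}+O\bigl(1/(j\sqrt l)\bigr).\tag{7}$$

Second, $\xi'=\xi_l-D_k/\sqrt l$ does not depend on $x_k$, and
$$\psi(\xi_l)=\psi(\xi')+\psi'(\xi')D_k/\sqrt l+O(1/l).$$
Put $a=E'\psi'(\xi')$, $u=E'[\psi'(\xi')D_k\mid x_k]$ and $\bar u=E'u$. Since $0\le u\le a$,
$$\sqrt{lV}\le\sqrt{\bar u(a-\bar u)}+O(l^{-1/2}).$$
By symmetry, (2) and (3),
$$\bar u=E'\Bigl[\psi'(\xi_l)\,\frac1j\sum_{i=k}^lD_i\Bigr]+O(l^{-1/2})\le ca+O(\alpha_j+l^{-1/2}),$$
where $\alpha_j=E(Z_j/j-c)_+\to0$. The definition of $s$ now gives $\bar u(a-\bar u)\le s^2a^2+O(\alpha_j+l^{-1/2})$. Hence
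$$E\sqrt{lV}\le sE\psi'(\xi_l)+O(\sqrt{\alpha_j}+l^{-1/4}).$$

Insert this and (7) in (6), and use $\sum_{j\le l}(jl)^{-1/2}\le2$. In the limit,
$$I\Bigl(\int\psi\,d\mu\Bigr)\le\int I(\psi)\,d\mu+s\int\psi'\,d\mu .$$
By continuity, with $I(0)=I(1)=0$, this extends to $\psi$ with values in $[0,1]$.

Let $\psi$ rise from 0 at $t$ to 1 at $t+\delta$, with $\psi'\le(1+\delta)/\delta$, and let $\delta\to0$. The distribution function $F_\mu$ then satisfies $I(F_\mu)\le sF_\mu'$ wherever it is differentiable. So the monotone function $\Phi^{-1}\circ F_\mu$ has derivative at least $1/s$ almost everywhere on $\{0<F_\mu<1\}$.

Let $g(z)=\inf\{t:F_\mu(t)\ge\Phi(z)\}$, so that $g(\zeta)$ has law $\mu$. If $g(z)<t<g(z')$, then
$$z'-z\ge\Phi^{-1}(F_\mu(t))-\Phi^{-1}(F_\mu(g(z)))\ge(t-g(z))/s.$$
Thus $g$ is $s$-Lipschitz. By (1), $Eg(\zeta)=0$. This proves Lemma 2.

The remaining theorems require knowing where in $X$ the branching takes place. Fix $0<\varepsilon<1/2$.

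**Lemma 3.** *There are cubes $(T_j,\varphi_j)$, $j=1,\dots,m$, all with $P(T_j)=c$, such that the following holds. Let $e_j(y)$ be the number of indices at which $y$ disagrees with the $j$-th cube. With overwhelming probability, $\min_je_j(y)\le\varepsilon l$ for all but at most a fraction $\varepsilon$ of the permitted $y$.*

The compactness argument is modelled on the treatment of hereditary graph properties in [12].

For measurable $f:X\to[0,1]$, let $Q_f$ be the law of a point $x$ drawn from $P$ together with a label equal to 1 with probability $f(x)$. For a finite partition $\Pi$, call a probability $Q$ on $X\times\{0,1\}$ *$(\Pi,\delta)$-close to $f$* if
$$\sum_{A\in\Pi,\ b\in\{0,1\}}|Q(A\times\{b\})-Q_f(A\times\{b\})|<\delta .$$
We use the same term for a labelling of $X_l$, through its empirical measure. Choose $(\Pi_f,\delta_f)$ according to three cases.

*Case 1: for some $k$, a $Q_f$-sample of size $k$ is not permitted with positive probability.* Then there are $y^*\in\{0,1\}^k$ and a set $W\subseteq X^k$ on which $y^*$ is not permitted, with $Q_f^k(W\times\{y^*\})=4\alpha>0$. Choose $\Pi_f$ and a union $W'$ of products of its cells with $P^k(W\triangle W')<\alpha$. Put $\delta_f=\alpha/k$. Every close $Q$ then has $Q^k(W'\times\{y^*\})>2\alpha$.

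For the empirical measure of a permitted labelling, this quantity is at most $k^2/l$ plus the proportion of $k$-tuples of distinct indices whose points lie in $W'\setminus W$. That proportion has mean less than $\alpha$. By the bounded differences inequality, with overwhelming probability no permitted labelling is close to $f$.

If Case 1 fails, then $T=\{0<f<1\}$ together with $\varphi=f|_{X\setminus T}$ is a cube. Take $\Pi_f=\{T,\{f=0\},\{f=1\}\}$.

*Case 2: $P(T)<c$.* Choose $\delta_f<1/2$ so that $c'=P(T)+\delta_f+h(\delta_f)<c$. At most $2^{c'l}$ labellings are close to $f$. By (1), with overwhelming probability these form an exponentially small fraction of $\Delta^S(X_l)$.

*Case 3: $P(T)=c$.* Put $\delta_f=\varepsilon$. A close labelling disagrees with the cube at no more than $\varepsilon l$ indices.

The functions $0\le f\le1$ form a weak\* compact subset of $L^\infty(P)$. It is covered by the open sets
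$$\{f':Q_{f'}\text{ is }(\Pi_f,\delta_f/2)\text{-close to }f\}.$$
Take a finite subcover, and let $\Pi$ be a common refinement of its partitions.

Given any labelling, let $f'$ equal on each cell of $\Pi$ the frequency of the label 1 in that cell, or 0 if the cell contains no sample point. The sum that defines closeness to $f'$ on $\Pi$ is then $\sum_{A\in\Pi}|l_1(X_l,A)/l-P(A)|$. This does not depend on the labels. With overwhelming probability it is less than every chosen $\delta_f/2$, and then every labelling is $(\Pi_f,\delta_f)$-close to one of the chosen $f$.

The chosen functions in Case 3 supply the required cubes. This proves Lemma 3.

For the rest of the proof, let $\Pi=\{A_1,\dots,A_q\}$ be the partition generated by $T_1,\dots,T_m$, with null cells discarded. On any sample define
$$\pi_j(y)=\frac{2^{-e_j(y)}}{\sum_{j'}2^{-e_{j'}(y)}},\qquad w=E_Y\sum_j\pi_j(Y)\,1_{T_j}.$$
Let $w_i$ be the value at $x_i$ of the function $w$ built from the sample *without* $x_i$. Then $Ew_i=c$, and $w_i$ depends on $x_i$ only through its cell.

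**Lemma 4.** *With overwhelming probability,*
$$\sum_{i=1}^l(\beta_i-w_i)_+\le9\varepsilon l,\qquad\sum_{i=1}^lw_i\le(c+5\varepsilon)l .$$
*In particular, $\limsup E(\beta_l-w_l)_+\le9\varepsilon$.*

Let $\rho_i(y)$ be the sum of $\pi_j(y)$ over the cubes with which $y$ disagrees at $i$. The distribution $\pi(y)$ has entropy at most $\log m$, so
$$\sum_i\rho_i(y)=\sum_j\pi_j(y)e_j(y)\le\min_je_j(y)+\log m .$$
By Lemma 3, with overwhelming probability
$$\sum_iE_Y\rho_i(Y)\le2\varepsilon l+\log m.\tag{8}$$

Deleting the $i$-th coordinate multiplies $\pi_j(y)$ by $2/(1+\rho_i(y))$ if $y$ disagrees with cube $j$ at $i$, and by $1/(1+\rho_i(y))$ otherwise. Let $\Delta$ and $\Delta'$ count the permitted sequences before and after the deletion. Then $\Delta'\le\Delta\le2\Delta'$.

Summing over the shortened sequences $y'$ that admit both labels at $x_i$, we have
$$\beta_i-w_i\le\frac1{\Delta'}\sum_{y'}\ \sum_{j:\,x_i\notin T_j}\pi_j(y')\le4E_Y\rho_i(Y).$$
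The last step holds because, for each pair $(y',j)$, one of the two extensions of $y'$ disagrees with cube $j$ at $i$. With (8), this gives the first bound.

If $x_i\notin T_j$, deletion is injective on the permitted sequences that agree with cube $j$ at $i$. It multiplies their $\pi_j$ by at least $1-\rho_i$. Summing over these $j$ gives
$$1-w_i\ge1-w(x_i)-2E_Y\rho_i(Y),$$
where $w$ is built from the full sample. With overwhelming probability, $\sum_iw(x_i)\le\max_jl_1(X_l,T_j)\le(c+\varepsilon/2)l$. Together with (8), this proves Lemma 4.

Let $\tau$ record the cell of each sample point, and let $N=(N_1,\dots,N_q)$ be the cell counts. Put $p_a=P(A_a)$. Given $\tau$, the points remain independent.

For a vector $n$ of nonnegative integers, let $\Psi(n)$ be the mean of $\log\Delta^S$ on a sample with $n_a$ independent points from $P(\cdot\mid A_a)$ for each $a$. Then
$$E[Z_l\mid\tau]=\Psi(N),\qquad|\Psi(n)-\Psi(n')|\le\|n-n'\|_1.\tag{9}$$

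**Lemma 5.** *The inequality of Theorem 2 holds.*

By (2), $D_i^2\le\beta_i$. Therefore
$$\bigl(D_i-\tfrac12\sqrt{w_i}\bigr)^2=\tfrac14w_i+D_i(D_i-\sqrt{w_i})\le\tfrac14w_i+(\beta_i-w_i)_+ .$$
The sum of these squares is always at most $l$. By Lemma 4 it is at most $(c/4+11\varepsilon)l$ outside an event of probability at most $e^{-\kappa l}$. Apart from a set of $\tau$ of probability at most $e^{-\kappa l/2}$, this event has conditional probability at most $e^{-\kappa l/2}$.

Fix such a $\tau$, and put $\Lambda(\lambda)=\ln E[e^{\lambda(Z_l-\Psi(N))}\mid\tau]$. Given $\tau$, the variable $W_i=Z_l-D_i+\frac12\sqrt{w_i}$ does not depend on $x_i$. Apply (A) with $W=Z_l$, using $\omega(t)\le e^{|t|}t^2/2$ and $0\le Z_l\le l$:
$$\lambda\Lambda'(\lambda)-\Lambda(\lambda)\le\frac{\lambda^2e^{|\lambda|}}2\Bigl((c/4+11\varepsilon)l+l\,e^{|\lambda|l-\kappa l/2}\Bigr).$$
Put $v=c/4+12\varepsilon$. For large $l$ and for $\lambda$ in a fixed neighbourhood of 0, the right side is at most $\lambda^2vl/2$. Integrating the resulting bound on $(\Lambda/\lambda)'$ gives $\Lambda(\lambda)\le\lambda^2vl/2$ there. Hence
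$$P\Bigl(|Z_l-\Psi(N)|>\sqrt{(1+\varepsilon)v\,l\ln l}\Bigr)\le2l^{-(1+\varepsilon)/2}+e^{-\kappa l/2}.$$

These probabilities are summable over the perfect squares $l$. By (9) and the law of the iterated logarithm for $N$, almost surely $\Psi(N)-H(l)=o(\sqrt{l\ln l})$. Between consecutive squares, $Z_l-H(l)$ changes by $O(\sqrt l)$. So the upper limit in Theorem 2 is at most $\sqrt{(1+\varepsilon)v}$. Letting $\varepsilon\to0$ proves Lemma 5.

**Lemma 6.** *There is a set $L$ of natural density 1 along which*
$$d_l\to c,\qquad\frac{H(l+\lfloor t\sqrt l\rfloor)-H(l)}{\sqrt l}\to ct\quad\text{for every real }t.\tag{10}$$
*If the Chervonenkis set is unique, the equivalence in Theorem 3 holds.*

By (4), $(d_l-c)_+\to0$. The arithmetic means of $d_l$ tend to $c$. Hence the arithmetic means of $|d_l-c|$ tend to 0. For each integer $t\ge1$, the same is then true of the sequence
$$l^{-1/2}\sum_{|l'-l|\le t\sqrt l}|d_{l'}-c| .$$
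A nonnegative sequence whose means tend to 0 converges to 0 along a set of density 1. A diagonal choice gives one such set for all these sequences, and (10) follows.

If $T$ is unique, then $w_l=1_T(x_l)$ almost surely, whatever $\varepsilon$ is. Lemma 4 and (2) give $E[D_l1_{X\setminus T}(x_l)]\to0$. By (A),
$$\frac1l\operatorname{Var}\bigl(Z_l-l_1(X_l,T)\bigr)\le E|D_l-1_T(x_l)|=c-d_l+o(1).$$
In the other direction, symmetry gives
$$\frac1l\operatorname{Cov}\bigl(Z_l-l_1(X_l,T),\ l_1(X_l,T)\bigr)=\operatorname{Cov}\bigl(D_l-1_T(x_l),\,1_T(x_l)\bigr)=(1-c)(d_l-c)+o(1).$$
If the variance is $o(l)$, the Cauchy–Schwarz inequality forces $d_l\to c$. This proves Lemma 6.

Now let $\xi_l$ converge in law to $\mu$ along a subsequence of $L$. For optimal values of stochastic programs, non-uniqueness leads to extrema of Gaussian variables [13]. Here $Z_l$ is not given as an extremum of sums, and convexity will come from the chain rule for entropy.

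**Lemma 7.** *The law $\mu$ is that of $g(\zeta)$ for a convex $g\in\mathcal G(\sigma)$.*

*Reduction to the cell counts.* By (4) and (10), $E(b_l-D_l)\to0$. By (2), the distance from $\beta_l$ to $\{0,1\}$ then tends to 0 in probability. So $E|D_l-\beta_l|\to0$ and $E\beta_l\to c$. Since
$$E|\beta_l-w_l|=2E(\beta_l-w_l)_++c-E\beta_l,$$
Lemma 4 and (A), applied given $\tau$, yield
$$E(Z_l-\Psi(N))^2\le lE(D_l-w_l)^2\le(18\varepsilon+o(1))\,l.\tag{11}$$

By (9), we may pass to a further subsequence on which
$$\frac{\Psi(\lfloor lp+\sqrt l\,z\rfloor)-H(l)}{\sqrt l}\to F(z)$$
locally uniformly on $\mathbb R^q$, with $F$ Lipschitz. The vector $(N-lp)/\sqrt l$ converges in law to a centred Gaussian vector $G$ with covariance $\operatorname{diag}(p)-pp^{\mathsf T}$. Its support is the hyperplane $\sum_az_a=0$. By (11), the quadratic Wasserstein distance between $\mu$ and the law of $F(G)$ is at most $\sqrt{18\varepsilon}$.

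Here and below, expectations pass to the limit by (9), since the normalized counts are bounded in $L^2$. Using samples of size $l+\lfloor t\sqrt l\rfloor$, we obtain from (10)
$$EF(G+tp)=ct\quad\text{for all }t.\tag{12}$$

*A one-sided supporting vector.* We claim that for every $z$ there is $v\in[0,1]^q$ with
$$\langle v,p\rangle\le c,\qquad F(z-u)\ge F(z)-\langle v,u\rangle\quad\text{for all }u\in[0,\infty)^q.\tag{13}$$

Take a sample with counts $n=\lfloor lp+\sqrt l\,z\rfloor$. Let $J$ consist of the first $k_a=\lfloor lp_a/2\rfloor$ indices in each cell $a$. Put $v_a=E\bar H(Y_i\mid Y_{J\setminus\{i\}})$ for any $i\in J$ in cell $a$. The chain rule and (9) give
$$\sum_ak_av_a\le E\bar H(Y_J)\le\Psi(k_1,\dots,k_q)=cl/2+o(l).$$
So $\langle v,p\rangle\le c+o(1)$.

For $i\notin J$ in cell $a$, symmetry within the cell gives $E\bar H(Y_i\mid Y_J)\le v_a$. Delete $u_a$ indices outside $J$ from each cell $a$. The entropy of $Y$ is at most the entropy of the remaining labels plus the sum of $\bar H(Y_i\mid Y_J)$ over the deleted indices. Thus $\Psi(n)\le\Psi(n-u)+\langle v,u\rangle$. Rescaling and taking a limit point of the vectors $v$ proves (13).

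*Convexity.* By (13), $F(z+tp)-ct$ is nonincreasing in $t$. By (12), its mean at $z=G$ is constant. Hence it is constant in $t$ for $z$ in the support of $G$, and therefore for all $z$:
$$F(z+tp)=F(z)+ct .$$
It follows that $\langle v,p\rangle=c$ in (13). Given any $z'$, choose $t$ so large that $tp-z'\ge0$. Then
$$F(z+z')=F\bigl(z-(tp-z')\bigr)+ct\ge F(z)+\langle v,z'\rangle .\tag{14}$$
Thus $F$ is a supremum of affine functions whose slopes satisfy
$$\operatorname{Var}\langle v,G\rangle=\sum_ap_av_a^2-c^2\le\sigma^2 .$$
By (C) and (12), $F(G)$ has the law of $g_\varepsilon(\zeta)$ for a convex $g_\varepsilon\in\mathcal G(\sigma)$. These functions form a compact set, and $\varepsilon$ was arbitrary. This proves Lemma 7.

**Lemma 8.** *The function $g$ of Lemma 7 satisfies $g(z)/z\to\sigma$ as $z\to+\infty$.*

Keep $\varepsilon$ and $F$ as above. By Lemma 3, on a further subsequence there is a fixed $j$ for which the following event $\mathcal E$ has probability at least $1/(2m)$: at least a fraction $1/(2m)$ of the permitted sequences have $e_j(y)\le\varepsilon l$.

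Fix $t>0$. Delete each sample point outside $T_j$ independently with probability $t/\sqrt l$, and let $Z'$ be $\log\Delta^S$ of what remains. On $\mathcal E$, let $Y'$ be uniform on the permitted sequences with $e_j\le\varepsilon l$. Let $\nu_i$ be the probability that $Y'$ disagrees with cube $j$ at $i$. Then
$$Z_l-\log(2m)\le\bar H(Y')\le Z'+\sum_{i\text{ deleted}}h(\nu_i),\qquad\sum_{i=1}^lh(\nu_i)\le lh(\varepsilon).$$

By bounded differences, both $Z_l$ and $Z'$ have variance at most $l/4$. Conditioning on $\mathcal E$ therefore moves each of their means by at most $\sqrt{ml}$. Let $u_a=p_a$ for the cells outside $T_j$, and $u_a=0$ for the others. Passing to the limit, we obtain
$$EF(G-tu)\ge-2\sqrt m-th(\varepsilon).$$
Since $F$ is Lipschitz, $F(-tu)\ge-C-th(\varepsilon)$ with $C$ independent of $t$.

Apply (14) with $z=-tu$ and $z'=tu$. For large $t$ it shows that the vector $v$ attached to $z$ has $\langle v,u\rangle\le2h(\varepsilon)$. Since $\langle v,p\rangle=c$,
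$$\operatorname{Var}\langle v,G\rangle\ge\sum_{A_a\subseteq T_j}p_a(2v_a-1)-c^2\ge\sigma^2-4h(\varepsilon).$$

By (14), $F\ge b+\langle v,\cdot\rangle$ for some constant $b$. Conditional Jensen's inequality and (1) give, for every $\lambda>0$,
$$Ee^{\lambda g(\zeta)}\ge Ee^{\lambda F(G)}\ge\exp\bigl(\lambda b+\lambda^2(\sigma^2-4h(\varepsilon))/2\bigr).$$

Let $\theta=\lim_{z\to+\infty}g(z)/z\le\sigma$. Convexity and monotonicity give $g(z)\le g(0)+\theta z_+$. So the left side is at most $e^{\lambda g(0)}(1+e^{\lambda^2\theta^2/2})$. Letting $\lambda\to\infty$ and then $\varepsilon\to0$ gives $\theta=\sigma$. This proves Lemma 8.

Theorem 1 now follows from Lemma 2 and the first example, and Theorem 2 from Lemma 5 and the second example. Theorem 3 follows from Lemma 6 and the central limit theorem for $l_1(X_l,T)$.

Lemmas 7 and 8 give the description of limit laws in Theorem 4. By (1), every sequence in $L$ has a subsequence along which both the law and the variance of $\xi_l$ converge. The limit variance is that of $g(\zeta)$ for a nonconstant $\sigma$-Lipschitz $g$, so it lies in $(0,\sigma^2]$. This gives the variance bounds and completes the proof.

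## Literature

- [1] Vapnik, V.N. and Chervonenkis, A.Ya. (1971), "On the uniform convergence of relative frequencies of events to their probabilities", Theory Probab. Appl., Vol. 16, pp. 264–280.
- [2] Chervonenkis, A.Ya. (1999), "Some properties of infinite VC-dimension systems", Technical Report CLRC-TR-01-04, Royal Holloway, University of London.
- [3] Talagrand, M. (1987), "The Glivenko–Cantelli problem", Ann. Probab., Vol. 15, pp. 837–870.
- [4] Boucheron, S., Lugosi, G. and Massart, P. (2000), "A sharp concentration inequality with applications", Random Structures Algorithms, Vol. 16, pp. 277–292.
- [5] Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press.
- [6] Fan, X. (2017), "Gaussian martingale inequality applies to random functions and maxima of empirical processes", arXiv:1706.03916.
- [7] Goldstein, L. (2010), "Bounds on the constant in the mean central limit theorem", Ann. Probab., Vol. 38, pp. 1672–1689.
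- [8] Ehrhard, A. (1983), "Symétrisation dans l'espace de Gauss", Math. Scand., Vol. 53, pp. 281–301.
- [9] Valettas, P. (2017), "On the tightness of Gaussian concentration for convex functions", arXiv:1706.09446.
- [10] Bakry, D. and Ledoux, M. (1996), "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator", Invent. Math., Vol. 123, pp. 259–281.
- [11] Barthe, F. and Maurey, B. (2000), "Some remarks on isoperimetry of Gaussian type", Ann. Inst. H. Poincaré Probab. Statist., Vol. 36, pp. 419–434.
- [12] Hatami, H., Janson, S. and Szegedy, B. (2018), "Graph properties, graph limits, and entropy", J. Graph Theory, Vol. 87, pp. 208–229.
- [13] Shapiro, A. (1991), "Asymptotic analysis of stochastic programs", Ann. Oper. Res., Vol. 30, pp. 169–186.
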